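# Computing the fast closure of an independence model when it is small

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast closure of a set of conditional independence statements lists the maximal triples of its graphoid closure. We ask whether it can be computed in time polynomial in the combined size of input and output. The answer depends on the width of the closure, that is, the largest $k$ such that some statement has at least $k$ variables on each side. For width one we give such an algorithm. For width two none exists: every deterministic algorithm needs $2^{\Omega(n)}$ steps on infinitely many inputs with $n$ variables and $O(n^2)$ triples whose fast closure has no more triples than the input. For unrestricted width, the same bound holds on inputs whose fast closure is a single triple. The lower bounds use no complexity assumption, and they match the cost of the complete closure up to the constant in the exponent.

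*Keywords:* Independence models; Graphoid properties; Fast closure; Output-polynomial time; Perfect map

## 1. Introduction

A set $J$ of conditional independence statements entails many others through the graphoid properties [11], and its closure $\bar J$ is often too large to store. Studený [13,14] proposed keeping only the dominant statements. For graphoids this idea was developed by Baioletti, Busanello and Vantaggi [2], who call the resulting set $J_*$ the fast closure. In [3] they use it to characterize the models having a perfect map.

The fast closure can itself be exponentially large. For example, the mutual independence of $n$ variables is generated by $n-1$ triples and has $2^{n-1}-1$ maximal ones. The method is attractive because $J_*$ is often much smaller than $\bar J$. However, its computation generates many triples which are later discarded, and in the perfect map experiments of [3, Section 7] every time-out occurred during this phase.

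This suggests a question which does not seem to have been raised: *when the fast closure is small, can it be computed quickly?* More precisely, we look for an output-polynomial algorithm [7], whose running time is polynomial in the number $n$ of variables, in $|J|$ and in $|J_*|$.

We prove that such an algorithm exists when every statement of $\bar J$ has a single variable on one of its sides (Theorem 1). If two variables are allowed on the smaller side, it does not exist. Moreover, every deterministic algorithm which is correct on all inputs takes exponential time on some inputs for which $J_*$ is one triple (Theorem 2). Thus, in the worst case, the work spent on discarded triples cannot be avoided by better rules or data structures.

Section 2 fixes the notation, and Section 3 gives the algorithm. Section 4 shows how to run a computation among the consequences of a single statement. Section 5 derives the lower bounds, and Section 6 applies the construction to perfect maps. Section 7 discusses the related literature.

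## 2. Graphoids

Let $S$ be a set of $n$ variables. We write unions by juxtaposition and identify a variable with its singleton. A *triple* $(A,B,C)$ consists of disjoint subsets of $S$, with $A,B\neq\emptyset$, and stands for the independence of $A$ and $B$ given $C$. The graphoid rules are:

- **G1** from $(A,B,C)$ infer its *transpose* $(A,B,C)^T=(B,A,C)$;
- **G2** from $(A,BC,D)$ infer $(A,B,D)$;
- **G3** from $(A,BC,D)$ infer $(A,B,CD)$;
- **G4** from $(A,B,CD)$ and $(A,C,D)$ infer $(A,BC,D)$;
- **G5** from $(A,B,CD)$ and $(A,C,BD)$ infer $(A,BC,D)$.

The closure of a non-empty set $J$ under G1–G5 is denoted by $\bar J$. We use G1–G3 without mention.

### 2.1. Fast closure and width

A triple $(A_1,B_1,C_1)$ is *dominated* by $(A_2,B_2,C_2)$ if
$$A_1\subseteq A_2,\qquad B_1\subseteq B_2,\qquad C_2\subseteq C_1\subseteq A_2B_2C_2 .$$
A triple is *g-included* in another if it or its transpose is dominated by the other. The *fast closure* $J_*$ consists of the triples of $\bar J$ which are maximal for g-inclusion, one for each pair of transposes [2]. A triple belongs to $\bar J$ if and only if it is g-included in a member of $J_*$.

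**Definition 1.** The *width* of $\bar J$ is the maximum of $\min(|A|,|B|)$ over $(A,B,C)\in\bar J$.

There are at most $4^n$ triples, so $\bar J$ and $J_*$ can always be computed in time $2^{O(n)}$.

### 2.2. Elementary triples

The subsets of a finite set are the vertices of a cube. For $b\notin Q$, the *edge* $(b|Q)$ has direction $b$, lower endpoint $Q$ and upper endpoint $Qb$. For $C\subsetneq X$, the *face* $[C,X]$ is the set of edges $(b|Q)$ with $C\subseteq Q$ and $Qb\subseteq X$. A face with two directions is a *square*.

**Definition 2.** Two distinct edges form an *active pair* if the upper endpoint of one is an endpoint of the other. Thus the active pairs have the forms
$$\{(b|Qc),(c|Q)\}\qquad\text{and}\qquad\{(b|Qc),(c|Qb)\},$$
and each spans the square $[Q,Qbc]$. A set of edges is *closed* if it contains the square spanned by each of its active pairs.

The two forms correspond to G4 and G5. Faces are closed, and so are intersections of closed sets and unions of pairwise vertex-disjoint closed sets. A union of faces with the same least vertex $C$ is also closed: for an active pair in it we have $C\subseteq Q$, and $Qbc$ is a vertex of one of the faces.

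A triple $(a,b,D)$ whose first two components are singletons is *elementary*. Let $e(J)$ be the set of elementary triples g-included in members of $J$. Given a set $M$ of elementary triples which is invariant under transposition, its *edges at $a$* are the $(b|D)$ with $(a,b,D)\in M$. We call $M$ *closed* if its edges at each variable form a closed set. Two elementary triples form an active pair if they have the same first component and their edges form an active pair.

The next result is due to Matúš [9] for semi-graphoids. The graphoid version is in Peña [12, Lemmas 1 and 2].

**Proposition 1.** *The set $e(\bar J)$ is the smallest closed set containing $e(J)$. A triple $\theta$ belongs to $\bar J$ if and only if $e(\{\theta\})\subseteq e(\bar J)$.*

## 3. Models of width one

If $\bar J$ has width one, each of its triples can be written, after transposition, as $(a,B,C)$. We call $a$ the *pivot* and $[C,BC]$ the face of this triple. It dominates $(a,b,D)$ exactly when $(b|D)\in[C,BC]$.

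Such a triple also supplies edges at the variables of $B$, possibly exponentially many. We show that few of them can take part in an inference.

Call $(a,b,D)$ a *junction* if it is dominated by a maximal triple of $\bar J$ with first component $a$, while $(b,a,D)$ is dominated by a maximal triple with first component $b$.

**Proposition 2.** *If $\bar J$ has width one, there are at most $8|J_*|^2$ junctions.*

**Proof.** Counting transposes, there are $2|J_*|$ maximal triples. Fix two of them, $(a,B',C')$ and $(b,B'',C'')$, with $b\in B'$ and $a\in B''$. The junctions they determine are the $(a,b,D)$ with
$$C'C''\subseteq D\subseteq (B'C')\cap(B''C'').$$
Suppose there are more than two. Then $D=C'C''$ satisfies these inclusions, and there are distinct $x,y\in B'\cap B''$. The first maximal triple gives $(a,xy,D)$ and the second gives $(b,xy,Da)$. By G4, $(ab,xy,D)\in\bar J$, a contradiction. □

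The algorithm maintains a list $K$ of triples with singleton first components. It uses two operations.

- **M** (merge). Suppose that two members of $K$ have the same pivot $a$, that their faces $[C_1,X_1]$ and $[C_2,X_2]$ share a vertex, and that $C_1\not\subseteq C_2$. Replace the first by $(a,X_1\setminus C,C)$, where $C=C_1\cap C_2$.
- **T** (transpose). Call an elementary triple $\tau$ a *candidate* if $\tau^T$ is dominated by a member of $K$ and $\tau$ forms an active pair with a member of $e(K)$. Append to $K$ a candidate which has not been appended before.

Operation M is a special case of the generalized rules of [2].

**Algorithm 1:** Fast closure for width one

```
function FC-W1(J)
    K ← J, transposed where needed to have singleton first components
    while M or T applies to K do
        apply it
    end while
    return the maximal members of K, one for each pair of transposes
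end function
```

**Theorem 1.** *If $\bar J$ has width one, FC-W1 returns $J_*$ in time polynomial in $n$, $|J|$ and $|J_*|$.*

**Proof.** *Soundness.* We check that $K\subseteq\bar J$ throughout. This is clear for T. In M we have $C_1C_2\subseteq X_1\cap X_2$, so the second triple gives $(a,C_1\setminus C,C_2)$. If $C_2\neq C$, the first gives $(a,C_2\setminus C,C_1)$ and G5 applies. In either case $(a,C_1\setminus C,C)\in\bar J$. By G4 this and the first triple give the new one, which dominates the triple it replaces.

*Completeness.* At termination the following hold.

(a) A triple in an active pair of $e(K)$ is dominated by a member of $K$. Indeed, if its transpose is dominated, then it is a candidate and has been appended.

(b) Members with the same pivot whose faces share a vertex have the same third component.

Take an active pair of $e(K)$ with first component $a$. By (a) and (b), its edges lie in faces of members with pivot $a$, and these faces have the same least vertex. Their union is closed, so it contains the spanned square. Hence $e(K)$ is closed, and $e(K)=e(\bar J)$ by Proposition 1.

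Now let $(a,b_1\cdots b_k,C)\in\bar J$ with $k\ge2$, and put $\tau_i=(a,b_i,Cb_1\cdots b_{i-1})$. Consecutive $\tau_i$ form active pairs, so each is dominated by some $\theta_i\in K$. By (b), all the $\theta_i$ have the same third component, and the case $i=1$ shows that it is contained in $C$. Therefore $\theta_k$ dominates $(a,b_1\cdots b_k,C)$. Thus every triple of $\bar J$ is g-included in a member of $K$, and the output is $J_*$.

*Running time.* By width one, a triple $(a,B,C)\in\bar J$ with $|B|\ge2$ is dominated by a maximal triple with first component $a$. The same follows for any $(a,b,D)$ in an active pair of $e(\bar J)$, since its edge lies in a square.

Let $\tau$ be a candidate, and let $\theta\in K$ dominate $\tau^T$. If $\theta$ is not elementary, the preceding observation shows that $\tau$ is a junction. If $\theta$ is elementary, then $\theta=\tau^T$ and it was not produced by M. So either it is an initial member, or it was appended and belongs to an active pair. In the latter case $\tau$ is again a junction.

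Hence at most $R=8|J_*|^2+|J|$ different candidates ever occur. The list has at most $|J|+R$ members, and M changes each at most $n$ times.

It remains to find the candidates. Fix $\theta_1\in K$, a member or transposed member $\theta_2$ of $K$, distinct variables $a,b,c$, and one of the three forms
$$(\tau,\tau')=((a,b,Dc),(a,c,D)),\quad((a,b,D),(a,c,Db)),\quad((a,b,Dc),(a,c,Db)).$$
The sets $D$ for which $\theta_1$ dominates $\tau^T$ and $\theta_2$ dominates $\tau'$ form a possibly empty interval $D^-\subseteq D\subseteq D^+$, whose bounds are read from the definition of domination. Different sets $D$ give different candidates. So the interval has at most $R$ elements and can be listed in polynomial time. □

The next example shows that $|J_*|$ cannot be dropped from the time bound.

**Example 1.** Take variables $s,t$ and, for $i=1,\dots,k$, a *marker* $c_i$ and two further variables said to be *of level $i$*. Let $(s_i,t_i)$ be $(s,t)$ for odd $i$ and $(t,s)$ for even $i$. Let $W_i$ be the set of variables of level at most $i$, and let $Z_i=\{c_j:j\ge i\}$. The set $J$ consists of $(s,t,Z_1)$ and all the triples
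$$\gamma=(w,\;s_iW_{i-2},\;t_ivZ_i),\qquad \eta=(c_i,\;s_iW_{i-2},\;vwZ_{i+1}),$$
where $w$ has level $i$ and $v$ has level $i-1$ (omit $v$ if $i=1$). Thus $n=3k+2$ and $|J|\le8k$. We show that $\bar J$ has width one and $|J_*|\ge2^k$.

A *selection* of length $j$ consists of one variable from each of the levels $1,\dots,j$. For a selection $U$ of length $i-1$ and $w$ of level $i$, put
$$\lambda=(s_i,\;t_iwc_i,\;UZ_{i+1}).$$
From $(s_i,t_i,UZ_i)$ and $\gamma$, rule G4 gives $(s_i,t_iw,UZ_i)$. With $\eta$, rules G5 and G4 then give $\lambda$, and hence $(s,t,UwZ_{i+1})$. By induction every $\lambda$ belongs to $\bar J$.

Let $K$ consist of $J$ and all the $\lambda$. We check that $e(K)$ is closed. Call the edges supplied by the $\gamma^T$ and $\eta^T$ *auxiliary*. Consider an endpoint of an auxiliary edge whose set of markers is $Z_i$. If it is a lower endpoint, it contains no variable of level $i$. If it is an upper endpoint, it contains exactly one such variable $w$, and the edge has direction $w$ or $c_i$ according as $t_i$ is present or absent. So at no variable do two auxiliary edges form an active pair.

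- At $c_i$ we have the vertex-disjoint faces of the $\eta$, and edges of direction $s_i$. Each such edge lies in one of these faces or misses them all.
- At a variable of level $i$ the same holds with $\gamma$ in place of $\eta$. There may also be auxiliary edges. Their endpoints omit $c_{i+1}$, whereas all the other endpoints contain it.
- At $s$ we have the faces of the $\lambda$ with odd $i$, edges of direction $t$, and auxiliary edges. Two of the faces either have the same least vertex or are vertex-disjoint. An edge of direction $t$ lies in a face or misses it. An auxiliary edge whose endpoints meet $W_k$ in selections lies in a face. No endpoint of any other auxiliary edge meets $W_k$ in a selection, so it misses the faces and the edges of direction $t$.
- At $t$ the argument is symmetric.

Hence $e(K)=e(\bar J)$. The description also shows that any face with at least two directions, among the edges at $a$, lies in the face of a member of $K$ with pivot $a$.

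Join two variables when each is in the second component of a member of $K$ whose pivot is the other. A triple $(ab,xy,D)\in\bar J$ would give a four-cycle in this graph. But the graph is a tree: it joins $s$ to $t$, and $s_i$ to $c_i$ and to the variables of level $i$. So the width is one. It follows that every $\lambda$ is maximal, and $|J_*|\ge2^k$.

## 4. Networks of triples

In this section $S$ is the disjoint union of $A$ and $B$, and all triples are g-included in $(A,B,\emptyset)$. This property is preserved by G1–G5.

Up to transposition, an elementary triple is then $(a,b,PQ)$, where $(a|P)$ is an edge of the cube on $A$ and $(b|Q)$ is an edge of the cube on $B$. A set $M$ of such triples is therefore a relation between the edges of two cubes. The *row* of $(a|P)$ is the set of edges $(b|Q)$ related to it, and *columns* are defined symmetrically.

The edges of $M$ at $a$ are the union of vertex-disjoint copies of the rows of the edges $(a|P)$, and similarly at $b$ with columns. Hence **$M$ is closed if and only if all its rows and columns are closed.**

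### 4.1. Networks and their closure

A *filter* is a union of pairwise vertex-disjoint faces of the cube on $B$, given as a list of faces. Filters are closed.

**Definition 3.** A *network* over $B$ is a directed graph on $A$, without loops and with at most one arc between any two nodes. Each node $p$ carries an initial filter $I_p$, and each arc $p\to q$ carries a filter $F_{pq}$. A *solution* is a family of closed sets $E_p$ such that
$$I_p\subseteq E_p,\qquad E_p\cap F_{pq}\subseteq E_q$$
for all nodes and arcs. The *value* of $p$ is its set in the least solution.

The least solution exists because an intersection of solutions is a solution. Initial filters are empty unless specified. To a network $\mathcal N$ we associate the set $J(\mathcal N)$ formed by:

- $(p,\,X\setminus C,\,C)$ for each face $[C,X]$ listed in $I_p$;
- $(q,\,X\setminus C,\,Cp)$ for each face $[C,X]$ listed in $F_{pq}$.

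**Proposition 3.** *Let $J=J(\mathcal N)$, and let $E_p$ be the value of $p$. In $e(\bar J)$, the row of $(p|\emptyset)$ is $E_p$. For each arc $p\to q$, the row of $(q|p)$ is $F_{pq}$ and the row of $(p|q)$ is $E_p\cap F_{pq}$. All other rows are empty, and $\bar J$ has width at most two.*

**Proof.** Let $M$ have the stated rows. They are closed, and $e(J)\subseteq M$. An active pair in the column of an edge $f$ must lie in the square $[\emptyset,pq]$ of some arc $p\to q$. It either contains $(p|q)$ or equals $\{(p|\emptyset),(q|p)\}$. In both cases $f\in E_p\cap F_{pq}\subseteq E_q$, so the column contains the whole square. Hence $M$ is closed and $e(\bar J)\subseteq M$.

Conversely, let $R_p$ be the row of $(p|\emptyset)$ in $e(\bar J)$. If $f\in R_p\cap F_{pq}$, the column of $f$ contains an active pair spanning $[\emptyset,pq]$. So $f$ belongs to $R_q$ and to the row of $(p|q)$. The $R_p$ thus form a solution, and $M\subseteq e(\bar J)$ follows.

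Finally, let $(A',B',PQ)\in\bar J$, with $A'P\subseteq A$ and $B'Q\subseteq B$. For $a\in A'$, the row of $(a|A'P\setminus a)$ contains $[Q,QB']$. Hence $|A'P|\le2$. □

### 4.2. Isolating the directions

We need nodes holding all the edges of one direction and no others. Such a set is a filter with exponentially many faces, so it has to be derived.

**Proposition 4.** *Let $|B|=N\ge2$. One can build in polynomial time a network with at most $3N$ nodes and $O(N^2)$ listed faces in which, for each $b\in B$, the value of some node $d_b$ is the set of all edges of direction $b$.*

**Proof.** Let $\mathcal E(D)$ be the closed set of all edges with direction in $D$. For $Z\subsetneq B$, the set $\mathcal E(B\setminus Z)$ is a filter with the $2^{|Z|}$ faces $[Y,Y\cup(B\setminus Z)]$, $Y\subseteq Z$. An arc with this filter, from a node of value $\mathcal E(D)$ to a new node, gives the latter the value $\mathcal E(D\setminus Z)$. We use only sets $Z$ of size at most $k=\lceil\log_2N\rceil$, so each filter has at most $2N$ faces.

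Start from a node with initial filter $[\emptyset,B]$ and halve $B$ recursively. Passing from $D$ to its two halves takes two paths with at most $|D|/k+2$ new nodes in total. There are $N-1$ splittings, and each variable takes part in at most $k$ of them. The number of nodes is thus at most $1+N+2(N-1)$. □

### 4.3. Simulating a computation

**Proposition 5.** *Let $L$ be a language decidable in deterministic time $2^{O(\ell)}$ on words of length $\ell$. From a word $\sigma$ of length $\ell\geq 1$ one can build in polynomial time a network with node set $A_0$ over a set $B_0$, a node $p$ and a variable $y\in B_0$, such that:*

1. *$|A_0|\ge2$, $|A_0|+|B_0|=\Theta(\ell)$, and $O(\ell^2)$ faces are listed;*
2. *$\sigma\in L$ if and only if the value of $p$ contains $(y|\emptyset)$.*

**Proof.** By Chandra, Kozen and Stockmeyer [4], $L$ is accepted by an alternating Turing machine in linear space. After the usual normalizations, the machine has one binary tape with a set $W$ of $\Theta(\ell)$ cells. Each state is accepting, rejecting, existential or universal. In the last two cases there are two transitions, possibly equal, for each scanned bit.

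Represent a tape by the set $u\subseteq W$ of cells which differ from their initial content. The condition that cell $w$ holds a given bit is then "$w\in u$" or "$w\notin u$". We call these the *tests on $w$*.

*Rules.* We describe acceptance by predicates on subsets of $W$ and rules of three kinds.

- **R0** Infer $q(u)$ for every $u$.
- **R1** Given tests $\alpha,\beta$ on $w$: from $q(u)$, with $u$ satisfying $\alpha$, infer $q'(u')$, where $u'$ satisfies $\beta$ and agrees with $u$ outside $w$. Here $q\ne q'$.
- **R2** From $q_1(u)$ and $q_2(u)$ infer $q'(u)$. Here $q_1=q_2$ is allowed.

For each state $s$ and head position $w$, take predicates $\mathrm{acc}_{s,w}$ and $\mathrm{suc}_{s,w,j}$, $j=1,2$. They express that the configuration, respectively its $j$th successor, is accepted. Accepting states get a rule R0.

Suppose the $j$th transition from $(s,w)$ on reading $\delta$ writes $\delta'$ and leads to $(s',w')$. It gives a rule R1 from $\mathrm{acc}_{s',w'}$ to $\mathrm{suc}_{s,w,j}$, where $\alpha$ says that $w$ holds $\delta'$ and $\beta$ says that it holds $\delta$. Transitions leaving the tape give no rule.

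Rules R2 infer $\mathrm{acc}_{s,w}$ from both successor predicates if $s$ is universal, and from either one if $s$ is existential. There are $O(\ell)$ predicates and rules. If $p$ is the predicate $\mathrm{acc}$ of the initial state and position, then $\sigma\in L$ exactly when $p(\emptyset)$ is derivable.

*The network.* Let $B_0=Wxy$, with $x,y$ new. Take the network of Proposition 4 and add a node for each predicate. The fact $q(u)$ will be represented by the edge $(y|u)$ at node $q$. No added arc enters the network of Proposition 4, so its values do not change.

Put $H=[\emptyset,Wy]$. For a test $\alpha$ on $w$, let $H_\alpha$ be $[w,Wy]$ if $\alpha$ is "$w\in u$", and $[\emptyset,Wy\setminus w]$ otherwise. We implement each rule with its own new nodes. We compute what it delivers when the predicate nodes hold only edges $(y|u)$ with $u\subseteq W$.

For R0, add $d_y\to q$ with filter $H$. This delivers all the edges $(y|u)$.

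For R1, add a node $g$ and the arcs
$$d_w\xrightarrow{H}g,\qquad q\xrightarrow{H_\alpha}g,\qquad g\xrightarrow{H_\beta}q'.$$
The edges received by $g$ lie in the vertex-disjoint squares $[u,uwy]$, $u\subseteq W\setminus w$. Each square receives both its edges of direction $w$, so it is completed exactly when it receives an edge of direction $y$. The filter $H_\beta$ keeps only the edge of direction $y$ satisfying $\beta$. Thus $q'$ receives exactly the conclusions of the rule.

For R2, add nodes $g_1,g_2,g$ and the arcs
$$q_i\xrightarrow{H}g_i,\qquad d_x\xrightarrow{[y,B_0]}g_i\qquad(i=1,2),$$
$$g_1\xrightarrow{[\emptyset,Wx]}g,\qquad g_2\xrightarrow{[x,B_0]}g,\qquad g\xrightarrow{H}q'.$$
All the edges received lie in the vertex-disjoint squares $[u,uxy]$, $u\subseteq W$. At $g_i$ such a square is completed if $q_i(u)$ holds, and otherwise contains only $(x|uy)$. So $g$ receives $(x|u)$ exactly when $q_1(u)$ holds, and $(y|ux)$ exactly when $q_2(u)$ holds. These two edges form an active pair, and the only edge of their square in $H$ is $(y|u)$. Again $q'$ receives exactly the conclusions of the rule.

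The derivable facts therefore extend to a solution. By induction on derivations, every solution contains them. Hence the value of $p$ is the set of $(y|u)$ for which $p(u)$ is derivable. □

## 5. Lower bounds

Proposition 5 makes deduction hard, but it gives no control on the size of the fast closure, which may record the whole computation. We now add triples which leave the computation undisturbed if it rejects, and absorb all its intermediate statements if it accepts.

### 5.1. Width two

**Proposition 6.** *Let $\mathcal N$ be a network with node set $A_0$ over $B_0$, and let $p\in A_0$, $y\in B_0$. By adding three variables and $O(|A_0|)$ triples to $J(\mathcal N)$, one obtains a set $J$ such that:*

1. *$\bar J$ has width at most two;*
2. *$(p,y,\emptyset)\in\bar J$ if and only if the value of $p$ in $\mathcal N$ contains $(y|\emptyset)$;*
3. *in that case $|J_*|\le|J|$.*

**Proof.** Put $B=B_0z$, and add the face $[z,B]$ to the initial filter of every $q\in A_0$. Add nodes $h,h'$, with $I_h=\{(z|y)\}$, and the arcs
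$$p\xrightarrow{[\emptyset,y]}h,\qquad h\xrightarrow{[\emptyset,z]}h',\qquad h'\xrightarrow{[\emptyset,z]}q\quad(q\in A_0).$$
Let $J$ be the set associated with the new network. Proposition 3 gives statement 1.

Let $E_q$ denote the old values. If $(y|\emptyset)\notin E_p$, we obtain a solution by assigning $E_q\cup[z,B]$ to each $q\in A_0$, $I_h$ to $h$, and $\emptyset$ to $h'$. So $(p,y,\emptyset)\notin\bar J$.

Suppose $(y|\emptyset)\in E_p$. Then $(p,y,\emptyset)\in\bar J$, the value of $h$ is $[\emptyset,yz]$, and that of $h'$ is $[\emptyset,z]$. For every $q\in A_0$ we get $(q,z,\emptyset)$, and G4 with $(q,B_0,z)$ gives $(q,B,\emptyset)$. The filter of each arc is now contained in the value of its tail. Hence $\bar J$ contains:

- $(q,B,\emptyset)$ for each $q\in A_0$;
- $(h,yz,\emptyset)$;
- $(qq',X\setminus C,C)$ for each arc $q\to q'$ and each face $[C,X]$ listed in its filter.

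These are at most $|J|$ triples, and we claim that they g-include all of $\bar J$. Write a triple of $\bar J$ as $(A',B',PQ)$, as in Proposition 3. If $|A'P|=1$, it is dominated by some $(q,B,\emptyset)$, by $(h,yz,\emptyset)$ or by $(hh',z,\emptyset)$. Otherwise $A'P$ consists of the ends of an arc, and $[Q,QB']$ lies in its filter. Being connected, this face lies in one listed face, whose triple dominates $(A',B',PQ)$. □

### 5.2. A single triple

**Proposition 7.** *Let $J_0$ be a set of triples g-included in $(A_0,B_0,\emptyset)$, with $|A_0|\ge2$, and let $p\in A_0$, $y\in B_0$. Put $A=A_0h$ and $B=B_0z_1z_2$, with $h,z_1,z_2$ new. Let $J$ consist of $J_0$ and the seven triples*
$$(h,y,p),\qquad (h,z_i,y),\quad(A_0,z_i,h)\quad(i=1,2),$$
$$(A_0,\,B_0z_2,\,z_1),\qquad(h,\,B_0z_1,\,A_0z_2).$$
*If $(p,y,\emptyset)\in\bar J_0$, then $J_*=\{(A,B,\emptyset)\}$ up to transposition. Otherwise $(p,y,\emptyset)\notin\bar J$.*

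**Proof.** Suppose $(p,y,\emptyset)\in\bar J_0$. Rule G4 with the first five added triples gives in turn $(h,y,\emptyset)$, $(h,z_i,\emptyset)$ and $(A,z_i,\emptyset)$. In particular we have $(A_0,z_1,\emptyset)$ and $(h,z_2,A_0)$. With the last two added triples, these give $(A_0,B,\emptyset)$ and $(h,B,A_0)$. One more application of G4 gives $(A,B,\emptyset)$, which g-includes all of $\bar J$.

Suppose $(p,y,\emptyset)\notin\bar J_0$, and put
$$M=e(\bar J_0)\cup e(J)\cup e(\{(A,B_0,z_1z_2)\}).$$
This set omits $(p,y,\emptyset)$, so it suffices to prove that it is closed. With $T=[z_1z_2,B]$, its rows are as follows.

| Edge $(a\mid P)$ | Row |
|---|---|
| $a\in A_0,\ h\notin P$ | the row in $e(\bar J_0)$, together with $[z_1,B]$ |
| $a\in A_0,\ h\in P$ | $\{(z_1\mid\emptyset),(z_2\mid\emptyset)\}\cup T$ |
| $(h\mid\emptyset)$ | $\{(z_1\mid y),(z_2\mid y)\}\cup T$ |
| $(h\mid p)$ | $\{(y\mid\emptyset)\}\cup T$ |
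| $(h\mid A_0)$ | $[z_2,B]$ |
| any other $(h\mid P)$ | $T$ |

The pairs in the second and third lines are not active, since they share only their lower endpoint. So every row is a vertex-disjoint union of closed sets. The columns are as follows.

| Edge $(b\mid Q)$ | Column |
|---|---|
| $z_1,z_2\in Q$ | $[\emptyset,A]$ |
| $z_1\in Q,\ z_2\notin Q$ | $[\emptyset,A_0]$ |
| $z_1\notin Q,\ z_2\in Q$ | $\{(h\mid A_0)\}$ |
| $(z_i\mid\emptyset)$ | $[h,A]$ |
| $(z_i\mid y)$ | $\{(h\mid\emptyset)\}$ |
| any other $(z_i\mid Q)$ with $Q\subseteq B_0$ | empty |
| $(y\mid\emptyset)$ | the column in $e(\bar J_0)$, together with $(h\mid p)$ |
| any other edge with $Qb\subseteq B_0$ | the column in $e(\bar J_0)$ |

Only the column of $(y|\emptyset)$ needs comment. Among the edges of the cube on $A_0$, the edge $(h|p)$ forms an active pair only with $(p|\emptyset)$, which is absent by hypothesis. So this column is closed too. □

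### 5.3. Running time

We measure time on multitape Turing machines. In any polynomially related model only the constant $\varepsilon$ below changes.

**Theorem 2.** *There is $\varepsilon>0$ with the following properties.*

1. *Let a deterministic algorithm compute $J_*$ whenever $\bar J$ has width at most two. Then, for infinitely many $n$, it takes more than $2^{\varepsilon n}$ steps on such a set $J$ with $n$ variables, $|J|=O(n^2)$ and $|J_*|\le|J|$.*
2. *Let a deterministic algorithm compute $J_*$ for every $J$. Then, for infinitely many $n$, it takes more than $2^{\varepsilon n}$ steps on a set $J$ with $n$ variables, $|J|=O(n^2)$ and $|J_*|=1$.*

**Proof.** By the time hierarchy theorem [6], some language $L$ is decidable in time $O(2^{3\ell})$ but not in time $O(2^\ell)$. Given a word $\sigma$ of length $\ell$, apply Proposition 5. Then apply Proposition 6 for the first statement, or Proposition 7 with $J_0=J(\mathcal N)$ for the second.

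We obtain a set $J_\sigma$ with $n=\Theta(\ell)$ variables and $O(n^2)$ triples, on which the algorithm is correct. Its closure contains $(p,y,\emptyset)$ if and only if $\sigma\in L$. When $\sigma\in L$, its fast closure has the size stated in the theorem.

Choose $\kappa$ such that $n\le\kappa\ell$ in both constructions, and put $\varepsilon=1/(3\kappa)$. Suppose the algorithm stops within $2^{\varepsilon n}$ steps on $J_\sigma$ for all but finitely many $\sigma\in L$. Run it on $J_\sigma$ for at most $2^{\lceil\ell/3\rceil}$ steps, and accept if it stops with an output which g-includes $(p,y,\emptyset)$. After correcting finitely many answers, this decides $L$ in time $O(2^\ell)$, a contradiction. □

Theorem 2 also holds for the closure under G1–G4. In the accepting case, every inference used in Propositions 3–7 can be made without G5, so the two closures coincide. In the rejecting case, the semi-graphoid closure is contained in the graphoid closure.

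## 6. Existence of a perfect map

An acyclic directed graph (DAG) is a *perfect map* for $\bar J$ if its d-separation statements are exactly the triples of $\bar J$ [11]. The test in [3] starts by computing $J_*$. Proposition 7 shows that the cost of this step cannot be avoided, even when the only possible map consists of two complete components.

**Corollary 1.** *Consider sets $J$ given with a partition $S=AB$, such that each triple of $J$ is g-included in $(A,B,\emptyset)$, and each pair $a\in A$, $b\in B$ occurs on opposite sides of some triple of $J$. For these sets the following properties are equivalent, and deciding them is EXPTIME-complete:*

1. *$(A,B,\emptyset)\in\bar J$;*
2. *$|J_*|=1$;*
3. *$\bar J$ has a perfect map.*

**Proof.** If property 1 holds, $\bar J$ consists of the triples g-included in $(A,B,\emptyset)$. This gives property 2. The disjoint union of complete DAGs on $A$ and on $B$ is then a perfect map.

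If property 2 holds, the unique maximal triple separates every pair $a,b$, so it is $(A,B,\emptyset)$ up to transposition. If property 3 holds, every pair $a,b$ is d-separated by some set and is therefore non-adjacent. So the map represents $(A,B,\emptyset)$, and property 1 follows.

Property 1 can be decided in time $2^{O(n)}$. The sets built in Proposition 7 satisfy the hypotheses, so Propositions 5 and 7 reduce to it every language decidable in time $2^{O(\ell)}$. Every language in EXPTIME reduces to such a language by padding. □

## 7. Related works and conclusions

Algorithms which compute dominant or maximal triples were given in [14,2], and refinements of the representation were studied in [5,15]. It is noted in [3, Section 3], with reference to [13,14], that time polynomial in the input is impossible. Theorem 2 excludes polynomial time even when the size of the output is counted, and it applies to any deterministic method for computing $J_*$.

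The closest lower bound we know is due to Matúš [10], who constructed sets requiring $2^{n-2}-1$ successive applications of the semi-graphoid rules. That result concerns the length of derivations as a function of $n$. It does not address arbitrary algorithms or small outputs. Our use of elementary triples rests on [9,12].

Verma and Pearl [16, Section 5] considered perfect maps for models given by a basis. They showed that all steps of their method are easy except the last, which checks that the statements of the constructed DAG follow from the basis. They left open whether the special form of these queries could simplify that step. By Corollary 1 it cannot be done in polynomial time.

Stopping an enumeration algorithm with a clock in order to solve a hard decision problem is a classical argument [8]. It usually gives conclusions conditional on P ≠ NP, as in Babin's recent result on irreducible closed sets of implicational bases [1]. Here the conclusion is unconditional because the small outputs occur on the accepting instances of an exponential-time computation. Hardness of deduction alone would not suffice, since hard instances might all have large fast closures. The constructions above confine the computation to the consequences of one statement, so that a few triples can absorb it afterwards.

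Together, Theorems 1 and 2 show that, for a fixed $k\ge1$, the fast closure of models of width at most $k$ is computable in output-polynomial time if and only if $k=1$. In the second part of Theorem 2, both sides of the final triple grow with $n$. We leave open whether that bound persists when one side has bounded size.
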